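# What Testable Counterfactuals Can Be Witnessed

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments can sometimes tell how often a counterfactual statement is true. We ask whether they can then tell of whom it is true and, if not, how many parallel worlds this takes. For conjunctions of counterfactual events, one copy of each variable suffices. Once disjunction is allowed, there are statements whose probability is identified although no single world confirms or refutes them for any individual. We characterize the causal diagrams in which this happens, for all finite domain sizes. We also show that, with $n$ non-root variables, a testable statement can require $\Omega(n)$ copies of one variable and never requires more than $n^2$. For disjoint unions of testable conjunctions the answer is $\Theta(n)$.

## 1 Introduction

A regulator wants to know what fraction of patients a drug harms, and a court wants to know whether it harmed the plaintiff. Both face the same obstacle, since a patient shows only one of her two potential outcomes. It is tempting to conclude that the two questions stand or fall together.

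The theory of testable counterfactuals supports this conclusion. [Shpitser & Pearl, 2007] call a counterfactual testable if its probability is determined by the causal diagram and the results of all experiments. Their basic obstruction is the w-graph, in which one variable is evaluated at two settings of its parents. It remains an obstruction for nested counterfactuals and limited experiments [Correa, Lee, & Bareinboim, 2021]. Two versions of one variable are also what prevents a counterfactual from being physically sampled [Raghavan & Bareinboim, 2025].

These criteria concern conjunctions, but ordinary statements also use "or" and "not". Suppose a patient has a rash $Y$ and a cough $Z$, both binary. Each has its own remedy, which does not affect the other complaint. Writing subscripts for whether the remedy is given, consider

$$\gamma:\qquad (Y_0=Y_1 \text{ and } Z_0=Y_0)\quad\text{or}\quad (Y_0\ne Y_1 \text{ and } Z_1=Y_0).$$

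Whichever remedies the patient receives, and whatever happens, $\gamma$ may be true of her and may be false. Yet, under arbitrary confounding,

$$2P(\gamma)=P(Y_0=Z_0)+P(Y_1=Z_0)+P(Y_0=Z_1)-P(Y_1=Z_1),$$

and a factorial trial measures every term on the right. The identity holds patient by patient. It is the one behind the inequality of [Clauser et al., 1969].

This paper asks in which diagrams a testable statement can conceal a w-graph, and how many copies of one variable it can conceal. We know of no earlier treatment of either question. The first is answered by a forbidden pair of variables (Theorem 5). The second is answered by upper bounds that do not depend on domain sizes (Theorems 1 and 2) and by lower bounds (Theorems 3 and 4).

Two earlier results come closest. For a single treatment, [Koch & Imai, 2025] show that a counterfactual risk is identifiable exactly when its loss is additive in the potential outcomes. This corresponds to case (i) of our Lemma 2. In physics, [Short & Barrett, 2010] exhibit a measurement on three non-signalling boxes that cannot be performed by using each box once. Their measurements have nonnegative coefficients, which excludes the example above, and their result concerns a single use of each box. Our bounds also borrow ideas from query complexity, credited where they are used.

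## 2 Notation and Definitions

Fix an acyclic causal diagram $G$ on variables $\mathbf V$. Each $V$ has a fixed finite domain $\{0,\dots,|V|-1\}$, with $|V|\ge2$. In a model of $G$, each variable is a function of its parents $Pa(V)$ and of mutually independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. A *root* is a variable with $Pa(V)=\emptyset$, and $n\ge1$ is the number of non-roots. The C-components of a graph are the connected components of its bidirected edges. We write $P_*$ for the family of all interventional distributions $P_{\mathbf x}$.

A *response* of $V$ is a counterfactual variable $V_{\mathbf p}$, where $\mathbf p$ assigns values to all of $Pa(V)$. A *unit* $f$ assigns a value to every response. A unit determines the solution of every submodel, and a model induces a distribution on units. A *statement* is a function $\gamma$ from units to $\{0,1\}$. Every Boolean combination of counterfactual events, nested or not, is a statement.

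**Definition 1 (testability)** *A statement $\gamma$ is testable if any two models of $G$ that agree on $P_*$ agree on $P(\gamma)$.*

Two responses are *compatible* if their subscripts agree on the variables they share. Thus distinct responses of one variable are incompatible. A set of pairwise compatible responses is a *single-world set*. Its subscripts come from one assignment $\mathbf v$, so its members appear together in a single-world intervention graph [Richardson & Robins, 2013].

**Definition 2 (witness)** *A set $R$ of responses is a witness for $\gamma$ at $f$ if $\gamma$ is constant on the units that agree with $f$ on $R$. The multiplicity of $R$ is the largest number of responses of one variable in $R$.*

If the solutions of $k$ submodels settle $\gamma$ for an individual, then the responses used in those submodels form a witness of multiplicity at most $k$. Lower bounds on multiplicity are therefore lower bounds on the number of parallel worlds. They hold even if the experimenter may give each mechanism its own inputs.

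An *examination* for $\gamma$ is an adaptive procedure that asks for responses of an unknown unit $f$ and returns $\gamma(f)$. The responses it asks for form a witness. Its multiplicity is the largest multiplicity of these witnesses. We count questions only, and ignore computation.

## 3 The Interaction Graph

We first record how responses act together in a statement. Let $T$ be a set of responses, let $a,a'$ be two value assignments to $T$, and let $f$ be a unit. For $S\subseteq T$, let $f^S$ agree with $a'$ on $S$, with $a$ on $T\setminus S$, and with $f$ elsewhere. Put

$$\Delta_T(f)=\sum_{S\subseteq T}(-1)^{|S|}\gamma(f^S).$$

The set $T$ is *active* if $\Delta_T(f)\neq0$ for some $a,a',f$. A response is *relevant* if it is active by itself, and two responses *interact* if they form an active pair. These are the nodes and edges of the *interaction graph*. A set $B$ *flips* $\gamma$ at $f$ if changing $f$ within $B$ can change $\gamma$.

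**Lemma 1** *For any statement $\gamma$:*

- *(a) Subsets of active sets are active, and $\gamma$ is a sum of real functions, each depending only on one active set.*
- *(b) A nonempty maximal active set flips $\gamma$ at every unit.*
- *(c) Two responses that each flip $\gamma$ at the same unit interact.*
- *(d) The interaction graph is connected.*

*Proof:* For $\alpha\notin T$, each value of $\Delta_{T\cup\{\alpha\}}$ is the difference of the values of $\Delta_T$ at two units differing in $\alpha$. So subsets of active sets are active. Moreover, if $T$ is maximal, then $\Delta_T$ does not depend on $f$. For suitable $a,a'$ it is a nonzero constant, which gives (b).

Let $f|_S$ agree with $f$ on $S$ and be $0$ elsewhere. Möbius inversion gives

$$\gamma(f)=\sum_T\sum_{S\subseteq T}(-1)^{|T\setminus S|}\gamma(f|_S).$$

The term for $T$ depends only on $T$ and vanishes unless $T$ is active. This completes (a).

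For (c), say $\gamma(f)=0$. The two changes give $\Delta=0-1-1+\gamma(f')\ne0$, where $f'$ has both changes. The case $\gamma(f)=1$ is symmetric.

If (d) failed, (a) would make $\gamma$ a sum of two nonconstant functions of disjoint sets of responses. Such a sum takes at least three values. □

Testability enters our upper bounds only through the next lemma.

**Lemma 2 (exchange lemma)** *Let $\gamma$ be testable, and let $\alpha\neq\beta$ be responses of $Y$ and $Z$ respectively. Form $\Delta_{\{\alpha,\beta\}}$ with values $a,a'$ for $\alpha$ and $b,b'$ for $\beta$. It vanishes in each of these cases:*

- *(i) $Y=Z$.*
- *(ii) $Y\leftrightarrow Z$, and $\alpha,\beta$ are incompatible.*
- *(iii) $Y\leftrightarrow Z$, $Y\in Pa(Z)$, and the subscript of $\beta$ gives $Y$ a value other than $a,a'$.*

*Proof:* We may assume that $Y$ does not follow $Z$ in a topological order. Hold all other responses at their values in $f$. In $M^1$ a fair coin sets $(\alpha,\beta)$ to $(a,b)$ or $(a',b')$. In $M^2$ it sets them to $(a,b')$ or $(a',b)$. Both are models of $G$. They give $\alpha$ the same marginal distribution, and likewise $\beta$.

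Fix an intervention. Whether its submodel uses $\alpha$ depends only on variables before $Y$, and so is the same for all four units. If it does not, the solution does not depend on $\alpha$. If it does, each of (i)–(iii) prevents it from using $\beta$, and the solution does not depend on $\beta$. So the models agree on $P_*$. Their values of $P(\gamma)$ differ by $\Delta_{\{\alpha,\beta\}}(f)/2$, which must therefore vanish. □

Call a statement *regular* if it satisfies the conclusion of Lemma 2. Regularity is preserved by *restriction*, that is, by substituting constants for some responses. An active set of a regular statement has at most one response of each variable.

**Lemma 3** *Suppose that disjoint sets $B_1,\dots,B_t$ each flip $\gamma$ at $f$, and that every active set meets at most $d$ of them. Then $t\le d^2$.*

*Proof:* Choose a flipping change within each $B_i$. For $z\in\{0,1\}^t$, let $h(z)$ be the value of $\gamma$ after making the changes with $z_i=1$. By Lemma 1(a), $h$ has degree at most $d$ as a real polynomial. Its sensitivity at $0$ is $t$. The sensitivity of a Boolean function is at most the square of its degree ([Nisan & Szegedy, 1994], with the constant $1$ from [Tal, 2013]). □

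The next lemma is the w-graph obstruction in our terms. We prove it because our domains are fixed in advance.

**Lemma 4** *A testable conjunction $y^1_{\mathbf x^1}\wedge\dots\wedge y^k_{\mathbf x^k}$ has an examination of multiplicity at most one.*

*Proof:* Events with $Y^i\in\mathbf X^i$ are constant, so assume there are none. Say that event $i$ *reads* the responses that its submodel uses for $Y^i$ and for the ancestors of $Y^i$ in $G\setminus\mathbf X^i$. We claim that at a satisfying unit $f$, the events together read at most one response of each variable.

Otherwise, let $V$ be the topologically last variable with two responses $\alpha,\beta$ read. For each later variable that has a response read, set its other responses to a value different from that one. The conjunction still holds.

Now change $\alpha$, read by event $i$. Along a directed path from $V$ to $Y^i$ in $G\setminus\mathbf X^i$, each later variable has a changed parent, uses a different response, and so changes. Hence $\alpha$ flips the conjunction, and so does $\beta$. This contradicts Lemmas 1(c) and 2(i).

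The examination visits the variables in topological order. It returns $0$ if two responses of the current variable are to be read. Otherwise it asks for the one that is read, if any. At the end every $Y^i_{\mathbf x^i}$ is known. □

## 4 Examination of Testable Statements

Fig. 1 gives an examination for arbitrary testable statements. Line 4 adapts the maximal-monomial strategy of [Midrijanis, 2004].

> function **EXAMINE**$(G,\gamma)$
> INPUT: a diagram $G$, a testable statement $\gamma$, access to a unit $f$
> OUTPUT: $\gamma(f)$
>
> 1. Ask for the response of every root, and restrict $\gamma$ to the answers.
> 2. If $\gamma$ is constant, return its value.
> 3. If some relevant response $\alpha$ is compatible with all relevant responses, let $T=\{\alpha\}$.
> 4. Else, let $T$ be a maximal active set.
> 5. Ask for $T$, restrict $\gamma$ to the answers, and go to line 2.

Figure 1: Deciding a testable statement for one individual.

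**Theorem 1** *The multiplicity of **EXAMINE** is at most $n^2$. A disjoint union of testable conjunctions has an examination of multiplicity at most $n$.*

*Proof:* Fix $f$ and a non-root $V$. Consider the last pass that asks about $V$, and suppose $j$ earlier passes used line 4. A response chosen on line 3 is the only relevant response of its variable, which is then never asked about again. So $V$ is asked about at most $j+1$ times.

Take the $j$ sets chosen on line 4, together with a maximal active set of the statement as it stands at the start of this last pass. These sets are disjoint. By Lemma 1(b), each flips at $f$ the statement left by line 1. The active sets of that statement have size at most $n$, so Lemma 3 gives $j+1\le n^2$.

The second claim uses the standard argument for unambiguous formulas. By Lemma 4, the statement is a disjoint union of *terms*, each prescribing values for at most one response per variable. Any two terms prescribe different values for some response. Ask for the roots. Then repeatedly choose a term consistent with the answers and ask for its remaining responses, stopping if it holds or if no term is left.

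Every other consistent term conflicts with the chosen one at a response not asked before. So each round lowers the number of unasked responses in every surviving term. After $n$ rounds the statement is decided. □

We next find the diagrams in which line 4 is never reached. The obstruction is a set of variables whose inputs can be varied separately.

**Definition 3 (Bell set)** *A set $\mathbf A\subseteq\mathbf V$ is a Bell set if every $Y\in\mathbf A$ has a parent $X$, called its handle, with the following property. If $\mathbf C$ is the C-component of $Y$ in the subgraph induced by $\mathbf A$, then $X$ is a parent of no other member of $\mathbf C$, and $X$ is binary or lies outside $\mathbf C$. The set has range $k$ if the handles can be chosen to have at least $k$ values each. A Bell pair is a Bell set of size two.*

Two non-roots without a bidirected edge between them always form a Bell pair.

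**Lemma 5** *If $G$ has no Bell pair, every nonconstant regular statement has a relevant response compatible with all relevant responses.*

*Proof:* Let $\mathbf R$ be the set of variables with a relevant response. If $\mathbf R$ contains a root, its response will do. Otherwise, any two members of $\mathbf R$ are joined by a bidirected edge, so interacting responses are compatible.

Let $\mathbf K=\bigcap_{V\in\mathbf R}Pa(V)$. By Lemma 1(d), all relevant responses give $\mathbf K$ the same values. If $Pa(V)=\mathbf K$ for some $V\in\mathbf R$, the relevant response of $V$ will do.

Otherwise there are $Y,Z\in\mathbf R$ whose parent sets are distinct and minimal among those of $\mathbf R$. They are not a Bell pair, so after renaming,

$$Pa(Z)\setminus Pa(Y)=\{Y\},\qquad |Y|\ge3 .$$

We claim that $Pa(Z)\subseteq Pa(V)$ for every $V\in\mathbf R\setminus\{Y\}$. If not, the two sets are incomparable, by minimality. Since $V,Z$ are not a Bell pair, there are two possibilities.

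- $Pa(Z)\setminus Pa(V)=\{V\}$. Then $V\in Pa(Y)$ and $Y\in Pa(V)$, which is a cycle.
- $Pa(V)\setminus Pa(Z)=\{Z\}$. Take $X\in Pa(Y)\setminus Pa(Z)$. Since $X\to Y\to Z\to V$, these four variables are distinct. Then $Y,V$ are a Bell pair, with handles $X,Z$.

The claim follows, and it gives $Pa(Z)=\mathbf K\cup\{Y\}$.

Let $\beta$ range over the relevant responses of variables other than $Y$. The subscript of $\beta$ gives $Y$ a value, which we call the *class* of $\beta$. If only one class occurs, the relevant response of $Z$ will do. So assume that at least two occur.

For $\beta$ of class $y$, consider the change in $\gamma$ when $\beta$ goes from $b$ to $b'$. By Lemma 1(a) and cases (i) and (iii) of regularity, it has the form

$$c+\sum_{\alpha}c_\alpha\,\mathbf 1[f(\alpha)=y].$$

Here $\alpha$ ranges over the responses of $Y$, and the coefficients do not depend on these. As $\beta$ interacts with no response of another class, the coefficients are functions only of $b,b'$ and the responses of class $y$.

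Call $\emptyset$ *good* for $\beta$ if $c\not\equiv0$, and call $\{\alpha\}$ good if $c+c_\alpha\not\equiv0$. Every $\beta$ has a good set, since it is relevant.

Suppose $\beta,\beta'$ of classes $y\ne y'$ have disjoint good sets $E,E'$. Give the responses in $E$ the value $y$, those in $E'$ the value $y'$, and all other responses of $Y$ a third value. The two classes can then be set separately so that $\beta$ and $\beta'$ each flip $\gamma$. By Lemma 1(c) they interact, although they are incompatible.

So good sets from different classes always intersect. It follows that one singleton $\{\alpha\}$ is the only good set of every $\beta$. Thus every $\beta$ interacts with $\alpha$ and with no other response of $Y$. The other responses of $Y$ interact with nothing, and are irrelevant by Lemma 1(d). Hence $\alpha$ will do. □

When Bell pairs are present, the number of worlds can still be bounded without reference to the size of the diagram. Call two non-roots *linked* if a bidirected edge joins them and one parent set contains the other. The *width* $w$ of $G$ is the largest number of pairwise unlinked non-roots.

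For example, take $s$ subjects who do not affect one another. Let each variable depend on its subject's whole past, and allow arbitrary confounding. The width is at most $s$, however long the histories are.

**Theorem 2** *Every testable statement has, at every unit, a witness that is a union of $O(w^4\log^2(2w))$ single-world sets.*

*Proof:* We combine minimax with an $\varepsilon$-net, as [Alon et al., 2006] do for tournaments. Fix $f$ and restrict $\gamma$ to the root values of $f$. Below, only non-root responses are considered. A *block* is a minimal set that flips $\gamma$ at $f$. By minimality a block has some $\Delta=\pm1$, so it is active. A set meeting every block, together with the roots, is a witness.

Write $\beta\preceq\alpha$ if the subscript of $\beta$ is a restriction of that of $\alpha$. This is a preorder, and $D(\alpha)=\{\beta:\beta\preceq\alpha\}$ is a single-world set. Among any $w+1$ members of an active set, two belong to linked variables. By Lemma 2(ii) they are compatible, and hence comparable. So each block has at most $w$ maximal and at most $w$ minimal members, up to equivalence.

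Write $B\to B'$ if some member of $B'$ lies below some member of $B$. In particular, $B\to B$. Blocks with no arrows between them are disjoint, and an active set meets at most $w$ of them. By Lemma 3, any such family has at most $w^2$ blocks.

Two independent draws from any distribution on the vertices of a graph with independence number $a$ are equal or adjacent with probability at least $1/a$ [Motzkin & Straus, 1965]. So, for any distribution on blocks, some $B$ has arrows to mass at least $1/(2w^2)$. For one of its maximal members $\alpha$, the set $D(\alpha)$ meets blocks of mass at least $\varepsilon=1/(2w^3)$. By the minimax theorem, one distribution on responses gives mass at least $\varepsilon$ to every set

$$H_B=\{\alpha: D(\alpha)\cap B\ne\emptyset\}.$$

We now bound the VC dimension of these sets. Each $H_B$ is a union of at most $w$ sets $U(\beta)=\{\alpha:\beta\preceq\alpha\}$. By Dilworth's theorem, the parent sets of non-roots split into at most $w$ chains. Fix $N$ responses. The sets $U(\beta)$ that contain a given one of them, with the parent set of $\beta$ in a given chain, are nested. So the $U(\beta)$ have at most $wN^2+1$ traces on the $N$ responses, and the $H_B$ have at most $(wN^2+1)^w$. The VC dimension is therefore $d=O(w\log(2w))$.

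By the $\varepsilon$-net theorem [Haussler & Welzl, 1987], some $O((d/\varepsilon)\log(2d/\varepsilon))$ responses $\alpha$ meet every $H_B$. Their sets $D(\alpha)$, with the set of roots, form the witness. □

## 5 Lower Bounds and Completeness

We now construct testable statements that need many worlds. For $Y$ in a Bell set, let $Y[s]$ be its response when its handle is $s$ and its other parents are $0$. The *sign* of a response is $+1$ if its value is $0$, and $-1$ otherwise.

**Lemma 6** *Let $\mathbf A$ be a Bell set. For any choice of handle values $s_Y$, the joint distribution of the signs of $Y[s_Y]$, $Y\in\mathbf A$, is determined by $P_*$.*

*Proof:* Responses in different C-components of the subgraph induced by $\mathbf A$ are independent, so consider one component $\mathbf C$. Let $\mathbf v$ give the handle of each $Y\in\mathbf C$ the value $s_Y$, and all other variables the value $0$. Then $Y[s_Y]$ is the response of $Y$ to $\mathbf v$. For every $\mathbf C'\subseteq\mathbf C$,

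$$P\big(Y[s_Y]=v_Y\text{ for all }Y\in\mathbf C'\big)=P_{\mathbf v\setminus\mathbf c'}(\mathbf c'),$$

where $\mathbf c'$ is the restriction of $\mathbf v$ to $\mathbf C'$. Inclusion–exclusion gives the joint distribution of the events $Y[s_Y]=v_Y$. Each of these determines the corresponding sign, because $v_Y=0$ or $Y$ is binary. □

Consequently, a statement is testable if it is a linear combination of functions that each depend on at most one such sign per member of $\mathbf A$.

Our first construction iterates the example of Section 1. As a Boolean function, this iteration is due to [Ambainis, 2006].

**Theorem 3** *If $G$ has a Bell set of size $2^d$ and range $2^d$, there is a testable statement whose witnesses, at every unit, all have multiplicity at least $(3/2)^d$.*

*Proof:* From $2^d$ variables and $2^d$ handle values, we build a $\pm1$-valued polynomial $\phi_d$ in the signs. Each monomial will use each variable once, and every witness for the value of $\phi_d$ will have at least $3^d$ members.

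Let $\phi_0$ be a single sign. For $d\ge1$, halve both the variables and the handle values. Let $A_0,A_1$ be copies of $\phi_{d-1}$ on the first half of the variables, one for each half of the values. Define $B_0,B_1$ likewise on the second half of the variables, and put

$$\phi_d=\tfrac12\big((A_0+A_1)B_0+(A_0-A_1)B_1\big).$$

This takes values $\pm1$, and its monomials have the required form. No values of two of $A_0,A_1,B_0,B_1$ determine it. The four copies use disjoint sets of responses, so a witness must determine at least three of them. It therefore has at least $3\cdot3^{d-1}$ members.

The statement $(1+\phi_d)/2$ is testable by Lemma 6. Each of its witnesses contains at least $3^d$ responses of $2^d$ variables. □

To obtain a linear bound we use a round-robin tournament, in which at most one player can win every game. It is a variant of the unambiguous formulas with quadratic refutations of [Pabbaraju, 2026], which sharpen [Balodis et al., 2021].

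Such formulas limit only the total number of inputs in a term. Testability demands more: the inputs must be grouped into $O(k)$ variables so that no term reads two inputs from one group. We arrange this with majority quorums, an idea of [Upfal & Wigderson, 1987]. The next lemma does so at only a constant cost.

Fix $k\ge2$ and $M=3000k$. A *slot* is a pair $(c,b)$ with $c\in\mathbb Z_k$ and $1\le b\le4k$. The *height* of a set $F$ of slots is $\sum_c\max\{b:(c,b)\in F\}$, with $\max\emptyset=0$.

**Lemma 7 (quorum lemma)** *There are sets $S(c,b)\subseteq\{1,\dots,M\}$, each of size at most $9$, such that for every $F$ of height at most $4k$, the sets $S(c,b)$ with $(c,b)\in F$ contain pairwise disjoint subsets of size $7$.*

*Proof:* Form each $S(c,b)$ from nine independent uniform draws. Height is monotone. So by Hall's theorem it suffices that, for each $F$ of height at most $4k$ and size $s\ge1$, the union of its sets has size at least $7s$. Note that $s\le4k$.

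Such an $F$ is determined by the multiset of its first coordinates and by the successive gaps between its second coordinates within each $c$, starting from $0$. The gaps are $s$ positive integers with sum at most $4k$. So the number of choices is at most

$$\binom{k+s-1}{s}\binom{4k}{s}\le(5ek/s)^{2s}.$$

If the union is too small, at least $2s$ of the $9s$ draws repeat an earlier draw. This has probability at most

$$\binom{9s}{2s}(9s/M)^{2s}\le\big(81es/(2M)\big)^{2s}.$$

The product of the two bounds is $\big(405e^2k/(2M)\big)^{2s}<4^{-s}$. Its sum over $s\ge1$ is less than $1$. □

**Theorem 4** *If $G$ has a Bell set of size $3080k$ and range $k$, there is a testable statement whose witnesses at the all-zero unit all have multiplicity at least $k/3080$.*

*Proof:* Name the variables $Y^1,\dots,Y^M$ and $Z^1,\dots,Z^{80k}$. Call the handle values $i\in\mathbb Z_k$ *players*. A *claim* by player $i$ consists of:

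- positive integers $a_j$ for $j\ne i$, odd if $i<j$ and even if $i>j$, with $\sum_ja_j\le4k$;
- pairwise disjoint sets $Q(j,b)\subseteq S(i+j,b)$ of size $5$, for $j\ne i$ and $1\le b\le a_j$.

A player has at most $2^{4k}(2^9)^{4k}=2^{40k}$ claims. Give them distinct names in $\mathbb F_2^{40k}$.

Fix a $40k\times80k$ binary matrix $H$ in which every nontrivial combination of rows has weight at least $k$. It exists, since a random matrix fails with probability at most $2^{40k}2^{-80k}(80e)^k<1$. Deleting fewer than $k$ columns leaves $H$ with full row rank.

A claim by $i$ *holds* if:

1. $Y^\ell[i]\ne0$ for all $j\ne i$ and $\ell\in Q(j,a_j)$;
2. $Y^\ell[j]=0$ for all $j\ne i$, $b<a_j$ and $\ell\in Q(j,b)$;
3. $Hz$ is the name of the claim, where $z_\ell=\mathbf 1[Z^\ell[i]\ne0]$.

Informally, $i$ scores against each $j$ at time $a_j$, before $j$ has scored. Let $\gamma$ say that some claim holds.

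We first show that at most one claim holds. Two claims by one player conflict by condition 3. Now take claims by $i\ne j$, and let $a,a'$ be the times they give for their mutual game. These differ in parity, so say $a<a'$, with $a$ given by $i$. The claim by $i$ requires $Y^\ell[i]\ne0$ on five elements of $S(i+j,a)$. The claim by $j$ requires $Y^\ell[i]=0$ on five elements of the same set. That set has at most nine elements, so the claims conflict.

Thus $\gamma$ is the sum of the indicators of the claims. Each claim uses at most one sign per variable, so $\gamma$ is testable by Lemma 6.

The statement is false at the all-zero unit. Let $R$ be a witness there. Suppose that, for some $i$, $R$ contains fewer than $k$ of the responses $Y^\ell[i]$ and $Z^\ell[i]$. Put $L=\{\ell:Y^\ell[i]\in R\}$, and call a slot *spoiled* if its set contains at least three elements of $L$. Any set of spoiled slots of height at most $4k$ has fewer than $k$ members, because each of its disjoint subsets of size $7$ meets $L$.

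Start each $a_j$ at $1$ or $2$, according to the required parity. While some $(i+j,a_j)$ is spoiled, increase that $a_j$ by $2$. Through the first $k$ steps we have $\sum_j a_j\le2(k-1)+2k\le4k$, and the slots passed are distinct and spoiled. So the process stops in fewer than $k$ steps, with every $(i+j,a_j)$ unspoiled.

Apply Lemma 7 to the slots $(i+j,b)$ with $b\le a_j$. From each resulting set of size $7$ choose five elements as $Q(j,b)$, avoiding $L$ when $b=a_j$. This gives a claim by $i$.

Starting from the all-zero unit, we can meet condition 1 by changing responses outside $R$. By the rank property of $H$, we can meet condition 3 in the same way. Condition 2 still holds, since only responses with handle value $i$ have changed. The new unit satisfies $\gamma$ and is zero on $R$, a contradiction.

So $R$ contains at least $k^2$ responses of these $3080k$ variables. □

Take $n$ pairs $X^\ell\to Y^\ell$, with $n$-valued treatments, binary outcomes and any bidirected edges. The statement of Theorem 4 is then a disjoint union of events of the form "the outcomes are $\mathbf y$ under $do(\mathbf x)$". Its probability is a plain sum of experimental probabilities, and one experiment confirms it whenever it is true. Refuting it can nevertheless take $\Omega(n)$ worlds. So the second bound of Theorem 1 is optimal up to a constant.

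When the number of parents is bounded, the width determines the worst case up to a polynomial.

**Corollary 1** *Let every variable of $G$ have at most $d$ parents and at least $w$ values. Then the largest multiplicity that a testable statement can require of a witness is $\Omega_d(w^{1/(d+1)})$ and $O(w^4\log^2(2w))$.*

*Proof:* The upper bound is Theorem 2. For the lower bound, by Theorem 4, it suffices to find a Bell set of size $s$ whenever $w>s\cdot d!\,(2s)^d$.

Take $w$ pairwise unlinked non-roots. If $s$ of them have the same parent set, no bidirected edge joins two of these, and they form a Bell set.

Otherwise there are more than $d!\,(2s)^d$ distinct parent sets. The sunflower lemma [Erdős & Rado, 1960] gives $2s+1$ of them whose pairwise intersections all coincide. At least $2s$ have an element outside this intersection. Choose a variable for each of $2s$ such sets, with that element as its handle. The edges from handles to their variables form disjoint paths. Taking alternate vertices leaves at least $s$ variables, none a handle of another, and these form a Bell set. □

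We can now say exactly when a single world is always enough.

**Theorem 5** *For any diagram $G$ and any finite domains, the following are equivalent.*

- *(a) $G$ has no Bell pair.*
- *(b) Every testable statement has an examination that, on every unit, asks only for a single-world set.*
- *(c) Every testable statement has a witness of multiplicity at most one at some unit.*

*Proof:* Assume (a). By Lemma 5, **EXAMINE** always uses line 3. Restriction creates no new relevant responses, so each response asked for is compatible with all later ones. This gives (b), and (b) implies (c).

If (a) fails, Theorem 3 with $d=1$ gives a testable statement whose witnesses all have multiplicity at least two. So (c) fails. □

There is thus no intermediate case. Either one world decides every testable statement for every individual, or some testable statement is decided by one world for no individual.

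The complete diagram, which assumes only a causal order, is of the first kind. Every unconfounded diagram with two non-roots is of the second. The instrumental variable diagram $X\to Y\to Z$, $Y\leftrightarrow Z$, is of the second kind exactly when the treatment $Y$ is binary.

## 6 Conclusions

[Dawid, 2000] objects to counterfactual reasoning because it joins outcomes that can never be observed together. Theorem 5 separates two senses in which such a statement might lack empirical content: its frequency may be unknowable, or its truth in a given case may be. Without a Bell pair, a known frequency guarantees that one world decides each case. With a Bell pair, a frequency can be known exactly although no single case can be decided.

Two quantitative questions remain open. For general testable statements, our bounds of $\Omega(n)$ and $n^2$ do not meet. For diagrams with unboundedly many parents, we do not know whether the width in Theorem 2 can be replaced by a function of the size of the largest Bell set.
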